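# Learning the value function in real-time MPC: A short convergence proof for memory-based warm starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwenkel, Gharbi, Trimpe, and Ebenbauer showed that a real-time model predictive controller that warm starts from its own stored solutions learns the value function at recurrent states. We give a short, self-contained proof. The convex hull warm start for linear systems and the Lipschitz warm start for nonlinear systems satisfy the same estimate: their cost exceeds any stored cost by at most a multiple of the distance to the stored state. Applying this estimate to two visits near a recurrent state and passing to the limit proves both convergence theorems.

## 1 Introduction

Model predictive control (MPC) obtains each control input from an optimization problem that depends on the current state. When the sampling period leaves room for only a few optimizer steps, the quality of the input is largely decided by the warm start. Schwenkel, Gharbi, Trimpe, and Ebenbauer [7] build this warm start from a memory of earlier, suboptimal solutions. Their main theorem says that it becomes optimal at the states to which the closed loop keeps returning.

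Their proof follows the sequence of functions by which the growing memory approximates the value function. Here we follow only the stored costs. A later visit near a recurrent state starts almost as well as an earlier visit ended. Along a subsequence on which the stored costs converge, the progress of the optimizer must therefore vanish, and this happens only at the optimum.

**Contributions** We prove the convergence theorem for linear MPC [7, Theorem 6] at full strength from one estimate and the Bolzano–Weierstrass theorem. The following parts of the original proof are no longer needed:

- the convexity of the value function approximations;
- their limit function and its regularity;
- Lipschitz constants for the approximations and a uniform bound on them;
- the convexity and Lipschitz continuity of the value function.

The same proof gives the nonlinear counterpart [7, Theorem 10]. There we state continuity of the cost explicitly. It is tacit in [7], and we show by an example that it cannot be omitted.

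**Related work** The scheme, both warm starts, and both theorems are due to [7], which builds on the anytime MPC of Feller and Ebenbauer [2]. The descent inequality (4) and the first inequality in (6) also appear in [7], and we derive them again. We know of no other proof of the two theorems.

Both of our tools are classical. Lemma 2 prolongs a line segment, as in the standard proof that convex functions are locally Lipschitz, see Roberts and Varberg [5]. Showing that a descent method can make no progress at a cluster point is the pattern of Zangwill's convergence theorem [8]. Nearby trial points are also compared in Lan's analysis of dual dynamic programming [3].

Among recent works on stored solutions, [1] bounds the suboptimality of a lookup policy based on Lipschitz upper bounds, and [4] relates memory size to the number of online gradient steps. They use precomputed solutions, whereas the memory considered here holds the unfinished iterates of the closed loop.

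**Outline** Section 2 describes the scheme and the estimate. Sections 3 and 4 treat linear and nonlinear MPC, and Section 5 concludes. The two short verifications of the estimate are in Appendix A.

**Notation** Norms are Euclidean, $\|x\|_Q^2=x^\top Qx$, and $\mathbb R_+=[0,\infty)$. We write $\operatorname{int}$ for the interior and $\operatorname{conv}$ for the convex hull. The class $\mathcal K_\infty$ consists of the increasing bijections of $\mathbb R_+$.

## 2 Problem setting: Warm starts from memory

### 2.1 Real-time iteration

Consider the system $x(k+1)=f(x(k),u(k))+w(k)$ with state in $\mathbb R^n$, input in $\mathbb R^m$, and an arbitrary external signal $w$. For an input sequence $U=(u_0,\dots,u_{N-1})\in\mathbb R^{Nm}$, put $\Pi_0U=u_0$ and

$$
J_N(U,x)=\sum_{i=0}^{N-1}l(x_i,u_i)+F(x_N),\qquad J_N^*(x)=\min_U J_N(U,x), \tag{1}
$$

where $x_0=x$ and $x_{i+1}=f(x_i,u_i)$. One optimizer step is described by a map $\Psi_{\rm o}$. As in [7], we assume throughout that, for all $(U,x)$,

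$$
\underline\alpha(\|(U,x)\|)\le J_N(U,x), \tag{2}
$$

$$
J_N(\Psi_{\rm o}(U,x),x)+\gamma(U,x)\le J_N(U,x). \tag{3}
$$

Here $\underline\alpha\in\mathcal K_\infty$, and $\gamma\ge0$ is continuous and vanishes exactly where $J_N(U,x)=J_N^*(x)$. The further standing assumptions of [7], which concern stability and boundedness of the closed loop, will not be used.

The memory $\mathcal D(k)$ is a finite set of triples $(U,x,J_N(U,x))$, and $\mathcal D_{\rm x}(k)$ is the set of their state components. The initial memory $\mathcal D(0)$ may be empty. At time $k$, the controller proceeds as follows.

1. It predicts the next state $\xi_k=f(x(k),\Pi_0U(k))$.
2. It forms a *temporal* warm start $\Psi_{\rm tw}(U(k),x(k))$ and, where defined, a *spatial* warm start $\Psi_{\rm sw}(\xi_k,\mathcal D(k))$. It takes as $W_k$ one with the smaller cost $J_N(\cdot,\xi_k)$.
3. Starting from $W_k$, it performs $i_{\rm T}(k)\ge1$ steps of $\Psi_{\rm o}(\cdot,\xi_k)$. The result is $U(k+1)$, and $u(k+1)=\Pi_0U(k+1)$.
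4. It sets $c_k=J_N(U(k+1),\xi_k)$ and $\mathcal D(k+1)=\mathcal D(k)\cup\{(U(k+1),\xi_k,c_k)\}$.

The map $\Psi_{\rm tw}$ may be arbitrary. By (3), the first optimizer step gains at least $\gamma(W_k,\xi_k)$ and the later steps lose nothing. Hence, whenever the spatial warm start is defined,

$$
c_k+\gamma(W_k,\xi_k)\le J_N(W_k,\xi_k)\le J_N\big(\Psi_{\rm sw}(\xi_k,\mathcal D(k)),\xi_k\big). \tag{4}
$$

### 2.2 Goal and main idea

Let $\Omega$ be the set of subsequential limits of $(\xi_k)$, called the *recurrent* states. Each spatial warm start below comes with an approximation $J_N^{\rm a}$ of the value function. The goal is to show, for recurrent $x$, that

$$
\lim_{k\to\infty}J_N\big(\Psi_{\rm sw}(x,\mathcal D(k)),x\big)=\lim_{k\to\infty}J_N^{\rm a}(x,\mathcal D(k))=J_N^*(x). \tag{5}
$$

We need only one property of the warm start.

**Definition 1.** The *cone bound* holds at $x$ if there are $r>0$, $M\ge0$, and $k_0\in\mathbb N$ such that, for all $y$ with $\|y-x\|\le r$ and all $k>j\ge k_0$, the warm start $\Psi_{\rm sw}(y,\mathcal D(k))$ is defined and

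$$
J_N\big(\Psi_{\rm sw}(y,\mathcal D(k)),y\big)\le J_N^{\rm a}(y,\mathcal D(k))\le c_j+M\|y-\xi_j\|. \tag{6}
$$

The right-hand side involves a single stored point and does not depend on $k$. For this reason, we never have to study how $J_N^{\rm a}$ changes as the memory grows.

## 3 Convergence in real-time linear MPC

Let $f(x,u)=Ax+Bu$ and

$$
l(x,u)=\|x\|_Q^2+\|u\|_R^2+\varepsilon\hat B_{\rm x}(x)+\varepsilon\hat B_{\rm u}(u),\qquad F(x)=\|x\|_P^2, \tag{7}
$$

with $Q,R,P$ positive definite and $\varepsilon>0$. The functions $\hat B_{\rm x},\hat B_{\rm u}\ge0$ are relaxed logarithmic barriers for polytopic constraints [2]. Up to an affine term, each is a positively weighted sum of compositions of a function $\beta$ with affine maps. For some $\delta>0$, this $\beta(s)$ equals $-\ln s$ for $s>\delta$ and is continued to $s\le\delta$ by its second-order Taylor polynomial at $\delta$.

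Since $\beta''(s)=\max\{s,\delta\}^{-2}>0$, both $l$ and $F$ are convex and continuous. The predicted states are linear in $(U,x)$, so $J_N$ is convex and continuous as well.

### 3.1 The convex hull warm start

For $y\in\operatorname{conv}\mathcal D_{\rm x}$, the warm start of [7] is

$$
\big(\Psi_{\rm sw}(y,\mathcal D),\,y,\,J_N^{\rm a}(y,\mathcal D)\big)\in\operatorname*{arg\,min}_{(U,z,J)\in\operatorname{conv}\mathcal D,\ z=y}J. \tag{8}
$$

The feasible set is nonempty and compact, and any minimizer may be chosen.

**Lemma 2.** *For the warm start (8), the cone bound holds at every $x$ that lies in $\operatorname{int}\operatorname{conv}\mathcal D_{\rm x}(k_0)$ for some $k_0$.*

The proof exhibits one feasible point of (8) and is given in Appendix A. We can now prove the main theorem.

**Theorem 3** ([7, Theorem 6]). *Consider the scheme of Section 2.1 for a linear system with costs (7) and warm start (8). Then (5) holds for every $x\in\Omega$ that lies in $\operatorname{int}\operatorname{conv}\mathcal D_{\rm x}(k_0)$ for some $k_0$.*

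*Proof.* By Lemma 2, the cone bound holds at $x$ with some constants $r,M,k_0$.

Step 1) A subsequence of the stored costs tends to $J_N^*(x)$: Since $x\in\Omega$, there is an infinite set $K$ of times $k\ge k_0$ with $\|\xi_k-x\|\le r$ along which $\xi_k\to x$. For all $j<k$ in $K$, inequalities (4) and (6) with $y=\xi_k$ give

$$
c_k+\gamma(W_k,\xi_k)\le J_N(W_k,\xi_k)\le c_j+M\|\xi_k-\xi_j\|. \tag{9}
$$

For $j=\min K$, the right-hand side is bounded over $k\in K$. Thus $c_k$ and, by (2), $W_k$ are bounded on $K$. After shrinking $K$, we may assume that $c_k\to c$ and $W_k\to W$ along $K$. Now let first $k$ and then $j$ tend to infinity along $K$ in (9). Since $\gamma$ and $J_N$ are continuous,

$$
c+\gamma(W,x)\le J_N(W,x)\le c.
$$

As $\gamma\ge0$, this forces $\gamma(W,x)=0$ and hence $c=J_N(W,x)=J_N^*(x)$.

Step 2) The warm start at $x$ inherits this limit: Take $y=x$ in (6). For $j\in K$ and every $k>j$, whether in $K$ or not,

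$$
J_N^*(x)\le J_N\big(\Psi_{\rm sw}(x,\mathcal D(k)),x\big)\le J_N^{\rm a}(x,\mathcal D(k))\le c_j+M\|x-\xi_j\|.
$$

By Step 1, the right-hand side tends to $J_N^*(x)$ as $j\to\infty$ along $K$. This proves (5). ∎

**Remark 4.** The warm start itself converges too. Let $\lambda>0$ be the smallest eigenvalue of $R$. Then $J_N(U,x)-\lambda\|U\|^2$ is convex in $U$, so the optimal input sequence $U^*(x)$ is unique and $\lambda\|U-U^*(x)\|^2\le J_N(U,x)-J_N^*(x)$. Thus (5) implies $\Psi_{\rm sw}(x,\mathcal D(k))\to U^*(x)$.

**Remark 5.** In [7], the Lipschitz constants of $J_N^{\rm a}(\cdot,\mathcal D(k))$ are bounded by asserting that they converge to that of the limit function. Convexity and monotone convergence alone do not imply this, as the functions $\max\{0,y-1+1/k\}$ on $[0,1]$ show. The bound is nevertheless true, because a pointwise bounded family of convex functions on an open convex set is equi-Lipschitz on compact subsets [6, Theorem 10.6]. The proof above does not need this result.

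### 3.2 Example: A recurrent state on the boundary

The interior in Theorem 3 cannot be replaced by the whole convex hull. Let $n=2$, let $A$ be invertible, and let $\mathcal D(0)=\emptyset$. Then $x(0)$ and $w$ can be chosen successively to produce any sequence $(\xi_k)$. Take $\xi_0=x=(1,0)$ and $\xi_k=(\cos\frac1k,\sin\frac1k)$ for $k\ge1$, so that $x\in\Omega$.

Every stored state except $\xi_0$ has first coordinate less than $1$. Hence (8) returns $U(1)$ at $x$ for all $k\ge1$, and (5) fails unless $U(1)$ is already optimal.

## 4 Convergence in real-time nonlinear MPC

### 4.1 The Lipschitz warm start

For general $f$, $l$, and $F$, convexity is replaced by the following hypothesis.

**Assumption 6.** The cost $J_N$ is continuous and satisfies $|J_N(U,y)-J_N(U,z)|\le L(U)\|y-z\|$ for all $U,y,z$. Moreover, there is an $M$ with $L(U(k))\le M$ for all $k\ge1$.

Following [7], for $\mathcal D\neq\emptyset$ put

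$$
J_N^{\rm a}(y,\mathcal D)=\min_{(U,z,J)\in\mathcal D}\big(J+L(U)\|y-z\|\big), \tag{10}
$$

and let $\Psi_{\rm sw}(y,\mathcal D)$ be the input sequence of any minimizing triple.

**Lemma 7.** *Under Assumption 6, the warm start given by (10) satisfies the cone bound at every $x\in\mathbb R^n$.*

This follows directly from (10), see Appendix A.

**Theorem 8** ([7, Theorem 10]). *Consider the scheme of Section 2.1 with the warm start given by (10), and let Assumption 6 hold. Then (5) holds for every $x\in\Omega$.*

*Proof.* Beyond the setting of Section 2.1, Steps 1 and 2 in the proof of Theorem 3 use only the cone bound and the continuity of $J_N$. These hold by Lemma 7 and Assumption 6. ∎

**Remark 9.** Continuity of $J_N$ holds whenever $f$, $l$, and $F$ are continuous. It is not listed in [7, Theorem 10], but it enters the proof there when vanishing suboptimality is inferred from $\gamma\to0$.

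Upper semicontinuity at optimal pairs is in fact enough. The outer terms of (9) alone give $\gamma(W,x)=0$. Then $c\le\limsup_{k\in K}J_N(W_k,\xi_k)\le J_N(W,x)=J_N^*(x)$, which is all that Step 2 needs.

### 4.2 Example: A discontinuous cost

Without any such hypothesis, Theorem 8 is false. Let $n=m=N=1$, let $\chi(0)=0$ and $\chi(u)=1$ for $u\ne0$, and take

$$
f(x,u)=x/2,\qquad l(x,u)=(1+\chi(u))|x|+u^2,\qquad F(x)=8|x|.
$$

Then $J_1(U,x)=(5+\chi(U))|x|+U^2$ and $J_1^*(x)=5|x|$, and we may take $L\equiv6$. The step $\Psi_{\rm o}(U,x)=U/2$ satisfies (3) with $\gamma(U,x)=3U^2/4$.

The stability assumptions of [7] hold as well. Both $l$ and $F$ are positive definite. With $s=\|(U,x)\|$, the cost lies between the $\mathcal K_\infty$-functions $\frac12\min\{s,s^2\}$ and $6s+s^2$. The temporal warm start $\Psi_{\rm tw}(U,x)=\sqrt{|x|}$ lowers the cost by the stage cost, since $J_1(\sqrt{|x|},x/2)=4|x|=J_1(U,x)-l(x,U)$.

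Now let $x(0)=2$, $w\equiv1$, and $\mathcal D(0)=\emptyset$. Then $\xi_k=1$ for all $k$, and by induction every stored input lies in $(0,\sqrt2)$. The spatial warm start at the recurrent state $1$ therefore always costs more than $6$, whereas $J_1^*(1)=5$.

## 5 Conclusion and outlook

Both convergence theorems of [7] follow by taking a limit in inequality (9), which compares two visits near a recurrent state. Convexity and Lipschitz continuity serve only to establish the cone bound. The proof therefore applies to any other warm start with this bound, which may be useful when designing rules that are cheaper to evaluate than a convex hull.

## References

[1] A. Castellano, S. Pan, and E. Mallada. Data-driven acceleration of MPC with guarantees. In *Proc. 8th Annual Learning for Dynamics and Control Conference*, PMLR 331:1339–1362, 2026. arXiv:2511.13588.

[2] C. Feller and C. Ebenbauer. A stabilizing iteration scheme for model predictive control based on relaxed barrier functions. *Automatica*, 80:328–339, 2017. arXiv:1603.04605.

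[3] G. Lan. Complexity of stochastic dual dynamic programming. arXiv:1912.07702, 2019.

[4] S. Pan, A. Castellano, Z. Shen, and E. Mallada. Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.

[5] A. W. Roberts and D. E. Varberg. Another proof that convex functions are locally Lipschitz. *American Mathematical Monthly*, 81:1014–1016, 1974.

[6] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[7] L. Schwenkel, M. Gharbi, S. Trimpe, and C. Ebenbauer. Online learning with stability guarantees: A memory-based real-time model predictive controller. arXiv:1812.09582, 2018. Theorem numbers refer to the extended arXiv version.

[8] W. I. Zangwill. *Nonlinear Programming: A Unified Approach*. Prentice-Hall, 1969.

## A Proofs

*Proof of Lemma 2.* Choose $r>0$ such that the closed ball of radius $2r$ about $x$ lies in $\operatorname{conv}\mathcal D_{\rm x}(k_0)$. Let $C$ be the largest cost in $\mathcal D(k_0)$, and put $M=C/r$. Fix $\|y-x\|\le r$ and $k>j\ge k_0$.

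The convex set $\{(U,z,J):J_N(U,z)\le J\}$ contains $\mathcal D(k)$ and hence $\operatorname{conv}\mathcal D(k)$. This gives the first inequality in (6).

For the second, write $\xi_j=y-de$ with $d=\|y-\xi_j\|$ and $\|e\|=1$. The point $y+re$ lies in the ball, so $\operatorname{conv}\mathcal D(k_0)$ contains a triple $(V,y+re,b)$, and $0\le b\le C$. The convex combination

$$
\frac{r}{r+d}\,\big(U(j+1),\,y-de,\,c_j\big)+\frac{d}{r+d}\,\big(V,\,y+re,\,b\big)\in\operatorname{conv}\mathcal D(k)
$$

has state component $y$, so it is feasible in (8). Its last component is at most $c_j+Md$. ∎

*Proof of Lemma 7.* Let $y\in\mathbb R^n$ and $k>j\ge0$, and let $(V,z,J_N(V,z))\in\mathcal D(k)$ be the triple selected in (10). Then

$$
J_N(V,y)\le J_N(V,z)+L(V)\|y-z\|=J_N^{\rm a}(y,\mathcal D(k))\le c_j+M\|y-\xi_j\|.
$$

The last step holds because $(U(j+1),\xi_j,c_j)\in\mathcal D(k)$ and $L(U(j+1))\le M$. ∎
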